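# Worst-Case Complexity of a Nonnegative Least-Squares Method for Quadratic Programming under Low-Rank Changes of the Hessian

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonnegative least-squares method for quadratic programming adds a rank-one term, aligned with the linear term, to the dual Hessian. Its complexity can be certified exactly because this term does not alter the working sets. We determine what other low-rank terms can cost, for a cold start in exact arithmetic. With a positive diagonal Hessian of order $m$, the aligned term gives at most $m$ additions to the working set. With a general positive semidefinite rank-one term, the worst case is exactly $2^{m/2+1}-2$ for even $m$ and $3\cdot2^{(m-1)/2}-2$ for odd $m$, and it is attained by instances arbitrarily close to alignment. These instances come from quadratic programs with one decision variable and $m$ unequally weighted soft constraints. With data of polynomial length, such programs can still need $2^{\Omega(m)}$ iterations, and computing their iteration count is #P-hard. In contrast, a positive semidefinite term of rank $r\ge1$ and arbitrary size, added to a positive definite matrix of condition number $\kappa$, gives at most $(m+1)^{O(r)}\kappa^3\log(2\kappa)$ iterations. The exponent must grow linearly with $r$, even for $\kappa=1$.**

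***Index Terms*—Optimization algorithms, Computational complexity, Predictive control for linear systems**

## I. Introduction

Model predictive control (MPC) can be used under hard real-time requirements only if the cost of solving its quadratic program (QP) is known in advance. For active-set solvers this cost is provided by exact complexity certification [1], [2], which partitions the parameter set according to the working sets that the solver visits. Arnström, Bemporad and Axehill [3] extended certification to the method of [4], which applies the Lawson–Hanson algorithm [5] to a nonnegative least-squares (NNLS) reformulation of the QP. The reformulation adds $dd^T$ to the dual Hessian, where $d$ is the parameter-dependent linear term. The main theorem of [3] says that this addition leaves the working sets unchanged. It later led to the solver in [6].

One may ask whether the term is harmless simply because its rank is low. The question matters beyond the reformulation, since softening all constraints of a QP in $n$ variables gives a dual Hessian that is diagonal plus rank $n$.

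For general Hessians, exponential behavior is known. De Loera, Haddock and Rademacher [7] proved it for one insertion rule in Wolfe's closely related method. Disser and Mosis [8] recently obtained $2^{m/2-1}+m/2$ additions for the Lawson–Hanson algorithm, by simulating the simplex method in a dimension that grows with $m$. For Wolfe's method with its original rule, they also showed that counting the additions is NP-hard and that deciding whether a given index is ever added is PSPACE-hard. On the positive side, the bound in [9] is polynomial in the dimension and a circuit imbalance measure, which a single rank-one term can make arbitrarily large.

In this paper we show that a single misaligned rank-one term already makes the method exponential, and we find its worst case exactly (Theorem 1). Certification is #P-hard on this class, although each QP in it can be solved by sorting (Theorem 2). We then identify the cause. If the low-rank term is added to a well-conditioned matrix, the iteration count is polynomial for every fixed rank (Theorem 3), and the degree is optimal up to a constant factor (Theorem 4). In summary, the equivalence in [3] does not extend to misaligned terms, and what survives of it is a polynomial bound that depends on how the constraints are scaled.

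Four ideas are borrowed. Scaling is used to steer a greedy rule, as in [10]. An exponential run is made to enumerate subset sums, as in [11]. The recursion in Theorem 4 follows the pattern of deformed products [12]. Geometric progress is converted into permanently fixed indices, in the manner of [13].

## II. Problem formulation

Consider the QP

$$\underset{x}{\text{minimize}}\ \ \tfrac12x^THx+f^Tx\quad\text{subject to}\ \ Ax\le b,\tag{1}$$

with $H\succ0$ and $A\in\mathbb R^{m\times n}$. In MPC, $f$ and $b$ are affine in a parameter $\theta$. With $G\triangleq AH^{-1}A^T$ and $d\triangleq b+AH^{-1}f$, the dual problem is

$$\underset{\lambda\ge0}{\text{minimize}}\ \ q(\lambda)\triangleq\tfrac12\lambda^TG\lambda+d^T\lambda.\tag{2}$$

For $G=MM^T$ and $\gamma>0$, the NNLS method instead solves

$$\underset{y\ge0}{\text{minimize}}\ \ \frac12\left\|\begin{bmatrix}M^T\\ d^T\end{bmatrix}y+\begin{bmatrix}0\\ \gamma\end{bmatrix}\right\|^2.\tag{3}$$

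Up to a constant, (3) is (2) with $(G,d)$ replaced by $(G+dd^T,\gamma d)$.

### A. Notation

Subscripts denote components of vectors, and superscripts number the iterates. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_G^2\triangleq z^TGz$. The working set $\mathcal W$ holds the components of $\lambda$ that are free. Every dual Hessian in this paper is positive definite.

### B. Nonnegative least-squares method

The NNLS method is Algorithm 1 applied to $(G+dd^T,\gamma d)$. Arithmetic is exact, the termination tolerance is zero, and ties go to the least index.

**Algorithm 1** Active-set method for (2), given $(G,d)$

1. $\lambda\leftarrow0$, $\mathcal W\leftarrow\emptyset$
2. **while** true **do**
3. &emsp; $\hat\lambda\leftarrow$ minimizer of $q$ with all components outside $\mathcal W$ fixed at zero
4. &emsp; **if** $\hat\lambda\ge0$ **then**
5. &emsp;&emsp; $\lambda\leftarrow\hat\lambda$, $\ \mu\leftarrow G\lambda+d$
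6. &emsp;&emsp; **if** $\mu\ge0$ **then return** $\lambda$
7. &emsp;&emsp; add $\arg\min_i\mu_i$ to $\mathcal W$
8. &emsp; **else**
9. &emsp;&emsp; $\alpha\leftarrow\min\{\lambda_j/(\lambda_j-\hat\lambda_j):\hat\lambda_j<0\}$
10. &emsp;&emsp; $\lambda\leftarrow\lambda+\alpha(\hat\lambda-\lambda)$, and remove a minimizing $j$ from $\mathcal W$

An iteration that reaches Line 5 is called a *stage*. The stages are numbered $k=0,\dots,N$, so $N$ is the number of additions and the number of iterations is $2N+1-|\mathcal W_N|$. We write $\lambda^k,\mu^k,\mathcal W_k$ for the values after Line 5. The *violation* of index $i$ is $-\mu_i^k$. We also define

$$\omega_k\triangleq\max_i(-\mu^k_i),\qquad \delta_{kl}\triangleq\sqrt{2\big(q(\lambda^k)-q(\lambda^l)\big)}\quad(k\le l).$$

*Lemma 1 ([3, Theorem 1]):* Let $G\succ0$, $\zeta\ge0$ and $\gamma>0$. Algorithm 1 produces the same working-set sequence for $(G+\zeta dd^T,\gamma d)$ as for $(G,d)$.

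The statement in [3] has $\zeta=1$. The other values follow because multiplying $d$ by a positive number only scales the iterates. Every bound below for Algorithm 1 on $(G,d)$ therefore also holds for the NNLS method on the corresponding QP.

### C. Soft constraints

For weights $\rho_i>0$, the softened version of (1) is

$$\underset{x,s}{\text{minimize}}\ \ \tfrac12x^THx+f^Tx+\tfrac12\sum_i\rho_is_i^2\quad\text{subject to}\ \ Ax-s\le b.\tag{4}$$

Its dual has the same $d$, and $G=\operatorname{diag}(\rho)^{-1}+AH^{-1}A^T$. We call (4) *scalar* if $n=1$, and then write $H=h$, $f=-\theta$ and $A=a$. For a scalar problem, the primal point associated with $\lambda$ and the gradient $\mu=G\lambda+d$ satisfy

$$hx=\theta-a^T\lambda,\qquad \mu_i=\lambda_i/\rho_i+b_i-a_ix.\tag{5}$$

Every pair $(D+vv^T,d)$ with $D\succ0$ diagonal is the dual of a scalar problem: take $h=1$, $\theta=0$, $a=v$, $b=d$ and $\rho_i=1/D_{ii}$.

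## III. Properties of the algorithm

### A. Progress between stages

*Lemma 2:* Suppose that any index $i$ with $\mu_i^k<0$ is added at stage $k$. Until stage $k+1$, the gradient of $q$ vanishes on $\mathcal W\setminus\{i\}$, and every direction $p=\hat\lambda-\lambda$ has $p_i>0$. In particular, $i$ is not removed and $q(\lambda^{k+1})<q(\lambda^k)$.

*Proof:* Initially the gradient $\mu$ is zero on $\mathcal W\setminus\{i\}$ and negative at $i$. While this holds, $p_{\mathcal W}=-\mu_iG_{\mathcal{WW}}^{-1}e_i$, so $p_i>0$. A step of length $\alpha<1$ multiplies $\mu_{\mathcal W}$ by $1-\alpha$ and preserves the pattern. No step increases $q$, and the last step is a full, nonzero one. ∎

*Lemma 3:* For $0\le k\le l\le N$,

$$-(\mu^k)^T\lambda^l=\tfrac12\delta_{kl}^2+\tfrac12\|\lambda^l-\lambda^k\|_G^2,\tag{6}$$

$$\|\lambda^l-\lambda^k\|_G\le\sqrt{m(l-k)}\,\delta_{kl},\qquad \|\lambda^k-\lambda^N\|_G\le\delta_{kN}.\tag{7}$$

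If $G\succeq I$ and $k<N$, then $\delta_{kN}\le\sqrt m\,\omega_k$.

*Proof:* Expanding $q$ at $\lambda^k$ and using $(\mu^k)^T\lambda^k=0$ gives (6).

A step $\alpha p$ with $\alpha\in[0,1]$ decreases $q$ by $\frac12(2\alpha-\alpha^2)\|p\|_G^2\ge\frac12\|\alpha p\|_G^2$. There are at most $m(l-k)$ steps between the two stages, so the Cauchy–Schwarz inequality gives the first bound in (7). The second follows by expanding $q$ at $\lambda^N$, since $(\mu^N)^T(\lambda^k-\lambda^N)\ge0$.

Finally, let $l=N$ and $\Delta=\lambda^N-\lambda^k$. The left side of (6) is at most

$$\omega_k\sum_{j\notin\mathcal W_k}\lambda_j^N\le\omega_k\sqrt m\,\|\Delta\|\le\tfrac12m\omega_k^2+\tfrac12\|\Delta\|_G^2.\qquad∎$$

### B. Scalar problems

Consider a scalar problem with all $a_i\neq0$. Constraint $i$ has *threshold* $\tau_i\triangleq b_i/a_i$ and *stiffness* $c_i\triangleq\rho_ia_i^2$. It is an upper bound on $x$ if $a_i>0$ and a lower bound otherwise. We call it *violated* at $x$ if $a_ix>b_i$.

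Define the *force* $F_i(x)$ as $c_i(\tau_i-x)$ where $i$ is violated, and as zero elsewhere. For a set $\mathcal S$ of constraints, the total force

$$\Phi_{\mathcal S}(x)\triangleq\theta-hx+\sum_{i\in\mathcal S}F_i(x)$$

is continuous and strictly decreasing in $x$.

*Lemma 4:* Suppose that any violated constraint $i\notin\mathcal W_k$ is added at stage $k$. Then $x^{k+1}$ is the zero of $\Phi_{\mathcal W_k\cup\{i\}}$ and lies strictly between $x^k$ and $\tau_i$. The constraints removed are exactly those in $\mathcal W_k$ that hold strictly at $x^{k+1}$, and they are bounds of the same kind as $i$.

*Proof:* By (5) and Lemma 2, $\lambda_j=\rho_j(a_jx-b_j)$ for $j\in\mathcal W\setminus\{i\}$. Along a direction $p$, the change $\Delta x$ therefore satisfies $p_j=\rho_ja_j\Delta x$, and

$$\Delta x=-a_ip_i\Big/\Big(h+\sum_{j\in\mathcal W\setminus\{i\}}c_j\Big).$$

Since $p_i>0$, the point $x$ moves monotonically in the direction of $-a_i$, and its last move is nonzero.

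A removed index $j$ has $p_j<0$, so $a_j$ and $a_i$ have the same sign. It is removed when $x=\tau_j$, after which $x$ continues to the side where $j$ holds strictly. Every remaining index has $a_jx^{k+1}-b_j=\lambda^{k+1}_j/\rho_j\ge0$, with strict inequality for $j=i$. The first equation in (5) now reads $\Phi_{\mathcal W_k\cup\{i\}}(x^{k+1})=0$. ∎

The effect of an addition thus depends on $|a_i|$ only through $\tau_i$ and $c_i$. This leaves the row scaling free to control Line 7. Let the *least-index rule* add the first violated constraint outside $\mathcal W$.

*Lemma 5:* Fix $h$, finitely many values of $\theta$, and the kind, threshold and stiffness of each constraint. Set $|a_i|=\Lambda^{-i}$, $b_i=a_i\tau_i$ and $\rho_i=c_i/a_i^2$. For large $\Lambda$, Line 7 agrees with the least-index rule at every stage. If each of these instances is given by rationals of total length at most $L$, then $\Lambda=2^{O(L)}$ suffices.

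*Proof:* Every $x^k$ has the form $(\theta+\sum_{\mathcal S}c_j\tau_j)/(h+\sum_{\mathcal S}c_j)$. A violated constraint $i\notin\mathcal W_k$ has violation $\Lambda^{-i}|x^k-\tau_i|$. Choose $\Lambda$ larger than every ratio of two nonzero distances between such points and thresholds. For rational data these distances lie between $2^{-O(L)}$ and $2^{O(L)}$. ∎

### C. Low-rank terms added to a well-conditioned matrix

Let $G=G_0+VV^T$, where $V\in\mathbb R^{m\times r}$ has rows $v_j$, $1\le r\le m$, and $I\preceq G_0\preceq\kappa I$. Then $\|z\|\le\|z\|_G$ and $\|G_0z\|\le\sqrt\kappa\|z\|_G$ for all $z$.

For each stage $l$, choose $\mathcal B_l\subseteq\mathcal W_l$ so that its rows form a basis of maximal volume for the span of $\{v_j:j\in\mathcal W_l\}$. Then $|\mathcal B_l|\le r$. By Cramer's rule, every $v_j$ with $j\in\mathcal W_l$ is a combination of these rows with coefficients in $[-1,1]$. Put

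$$P\triangleq m(r+1)\sqrt\kappa,\qquad K\triangleq(m+1)^{3r-1},\qquad\Gamma\triangleq16r^2m^5K^3\kappa P^4.$$

*Lemma 6:* If $k<l$ and $\mathcal B_l\subseteq\mathcal W_k$, then some $j\in\mathcal W_l\setminus\mathcal W_k$ has $\lambda_j^l\ge\delta_{kl}/P$.

*Proof:* Let $\Delta=\lambda^k-\lambda^l\ne0$. For $j\in\mathcal W_l$ we have $\mu_j^l=0$, and hence

$$\mu_j^k=[G_0\Delta]_j+v_jV^T\Delta.\tag{8}$$

For $j\in\mathcal B_l$ the left side is zero, so $|v_jV^T\Delta|\le\sqrt\kappa\|\Delta\|_G$. The choice of $\mathcal B_l$ then gives $|\mu_j^k|\le(r+1)\sqrt\kappa\|\Delta\|_G$ for all $j\in\mathcal W_l$. By (6),

$$\delta_{kl}\|\Delta\|_G\le-\sum_{j\in\mathcal W_l\setminus\mathcal W_k}\mu_j^k\lambda_j^l\le P\|\Delta\|_G\max_{j\in\mathcal W_l\setminus\mathcal W_k}\lambda^l_j.\qquad∎$$

A single addition can make arbitrarily little progress when $V$ is large. The next lemma shows that $K$ consecutive additions cannot.

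*Lemma 7:* If $k_1=k_0+K\le N$, then $\delta_{k_0N}^2\ge(1+1/\Gamma)\,\delta_{k_1N}^2$.

*Proof:* Write $\delta=\delta_{k_0k_1}$, $T=mK$ and $\omega=\min_{k_0\le k<k_1}\omega_k$.

*Many large multipliers.* For $k_0\le l\le k_1$, let $\mathcal S_l$ consist of those $j\in\mathcal W_l$ whose last addition before stage $l$ was made at a stage $t\ge k_0$ with $\lambda_j^l\ge\delta_{tl}/P$.

We claim that $\mathcal B_l\cup\mathcal S_l\not\subseteq\mathcal W_k$ whenever $k_0\le k<l$. Otherwise Lemma 6 gives $j\in\mathcal W_l\setminus\mathcal W_k$ with $\lambda_j^l\ge\delta_{kl}/P$. Its last addition was made at some $t\ge k$, and $\delta_{tl}\le\delta_{kl}$. Thus $j\in\mathcal S_l\subseteq\mathcal W_k$, a contradiction.

Since $\mathcal B_k\cup\mathcal S_k\subseteq\mathcal W_k$, the $K+1$ sets $\mathcal B_l\cup\mathcal S_l$ are distinct. At most $K$ sets have fewer than $3r$ elements, so $|\mathcal S_l|\ge2r$ for some $l$.

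*A triangular matrix.* Fix this $l$ and write $\lambda=\lambda^l$. Take $j_1,\dots,j_{2r}\in\mathcal S_l$, last added at stages $t_1<\dots<t_{2r}$. Define $Y\in\mathbb R^{2r\times2r}$ by

$$Y_{us}=-\frac{\lambda_{j_u}\,\mu^{t_s}_{j_u}}{\lambda_{j_s}\,\omega_{t_s}}.$$

Line 7 gives $Y_{ss}=1$. For $u<s$ we have $j_u\in\mathcal W_{t_s}$, so $Y_{us}=0$. Hence $\det Y=1$. For $\Delta_s=\lambda^{t_s}-\lambda$, (7) and the definition of $\mathcal S_l$ give

$$\lambda_{j_s}\le\|\Delta_s\|_G\le\sqrt T\min\{\delta,\,P\lambda_{j_s}\},\tag{9}$$

where the first inequality uses $j_s\notin\mathcal W_{t_s}$.

*Its norm is bounded.* By (6), the numbers $-\lambda_j\mu_j^{t_s}$, $j\in\mathcal W_l$, have a nonnegative sum. The positive ones have $j\notin\mathcal W_{t_s}$ and add up to at most $\omega_{t_s}\sqrt m\|\Delta_s\|$. The sum of all absolute values is at most twice this amount. By (9), each column of $Y$ has norm at most $2\sqrt{mT}P$, so $\|Y\|\le2\sqrt{2rmT}\,P$.

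*It is close to rank $r$.* The two terms in (8) split $Y$ as $Y''+Y'$, where $Y'$ has rank at most $r$. By (9), column $s$ of $Y''$ has norm at most

$$\frac{\sqrt T\delta\,\|G_0\Delta_s\|}{\lambda_{j_s}\omega}\le\frac{T\sqrt\kappa P\delta}{\omega}.$$

Thus $\|Y''\|\le\sqrt{2r}\,T\sqrt\kappa P\delta/\omega$. The $r$ smallest singular values of $Y$ are at most $\|Y''\|$, so $1=\det Y\le(\|Y\|\,\|Y''\|)^r$. This yields

$$\omega\le4r\sqrt m\,T^{3/2}\sqrt\kappa\,P^2\delta.$$

Lemma 3, applied at the stage that attains $\omega$, gives $\delta_{k_1N}^2\le m\omega^2\le\Gamma\delta^2$. The claim follows from $\delta_{k_0N}^2=\delta^2+\delta_{k_1N}^2$. ∎

## IV. Worst-case complexity of the NNLS method

### A. One rank-one term

For $m\ge1$ and $\ell=\lfloor m/2\rfloor$, let $\bar N(m)\triangleq(m-2\ell+2)2^\ell-2$.

*Theorem 1:* Consider Algorithm 1 on $(D+vv^T,d)$, with $D\succ0$ diagonal of order $m$.

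1) It makes at most $\bar N(m)$ additions, whichever violated index is chosen in Line 7.
2) For every $\eta>0$ there are an instance and a $\gamma>0$ with $|d_i-\gamma v_i|\le\eta\gamma|v_i|$ for all $i$, on which it makes exactly $\bar N(m)$ additions.
3) If $d=\gamma v$ with $\gamma>0$, it makes at most $m$ additions.

*Proof:* Part 3) follows from Lemma 1, since the run on $(D,d)$ removes nothing.

For 1), pass to the scalar problem. An index with $a_i=0$ is added at most once and affects no other index. Since $\bar N$ is strictly increasing, we may assume that there are no such indices. By symmetry, assume that there are $\ell'\le m/2$ lower bounds.

Order the upper bounds by increasing threshold. By Lemma 4, an upper bound is removed only when one with a smaller threshold is added. By induction, the $j$th is added at most $2^{j-1}$ times. In the same way, the lower bounds are added at most $2^{\ell'}-1$ times in total.

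A removed upper bound becomes violated again only after $x$ increases, which requires the addition of a lower bound. So no upper bound is added more than $2^{\ell'}$ times. Altogether

$$N\le2(2^{\ell'}-1)+(m-2\ell')2^{\ell'}.$$

The right side is nondecreasing in the integer $\ell'\le m/2$, which proves 1).

For 2), Lemma 5 allows us to use the least-index rule. Let $u_0=y_0=0$, and for $j=1,\dots,\ell$ define in turn

$$z_j=y_{j-1}+1,\qquad u_j=u_{j-1}+z_j\Big(4\ell+\sum_{1\le i<j}\frac{y_i+u_{j-1}}{z_i}\Big),\qquad y_j=u_j+2z_j.$$

Pair $j$ consists of $\mathsf U_j:x\le-u_j$ and $\mathsf L_j:x\ge y_j$, both of stiffness $1/z_j$. The order is $\mathsf U_1,\mathsf L_1,\dots,\mathsf U_\ell,\mathsf L_\ell$. For odd $m$, put $\mathsf U_0:x\le0$ first, with stiffness one. Let $\theta=1$ and $0<h\le1/(y_\ell+1)$.

For $|x|\le y_{j-1}$, each pair $i\ge j$ exerts the force $2(1-x/z_i)\in(0,4)$, and $\theta-hx\in(0,2)$.

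Suppose that at some stage $x>0$ and $\mathcal W$ consists of the pairs in a set $S\subseteq\{1,\dots,\ell\}$. This holds initially with $S=\emptyset$. If $\mathsf U_0$ exists, it is added. Then $x$ stays positive and nothing is removed. If $S$ contains all pairs, the run ends.

Otherwise, let $j$ be the first pair missing from $S$. Then $\mathsf U_j$ is added. At $-u_{j-1}$, its force cancels that of $\mathsf L_1,\dots,\mathsf L_{j-1}$ with a margin of $4\ell$, while the remaining forces total less than $4\ell$. Hence the new $x$ lies in $(-u_j,-u_{j-1})$, and exactly the $\mathsf U_i$ with $i<j$ are removed.

Next $\mathsf L_j$ is added. The total force at $y_{j-1}$ is positive, so the new $x$ lies in $(y_{j-1},y_j)$. Exactly $\mathsf L_1,\dots,\mathsf L_{j-1}$ are removed.

Thus $S$, read as a binary number, has increased by one. The run makes $2(2^\ell-1)$ additions of pair constraints, and $2^\ell$ additions of $\mathsf U_0$ if $m$ is odd. The total is $\bar N(m)$.

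Finally, $v=-a/\sqrt h$ and $\gamma=1/\sqrt h$ give $G=\operatorname{diag}(\rho)^{-1}+vv^T$ and $d_i=\gamma v_i(1-h\tau_i)$. It remains to take $h$ small. ∎

*Remark 1:* Normalizing the rows does not prevent this behavior once a second variable is present. Rescale $x$ so that $h=1$. Multiply all rows by a common small factor, keeping thresholds and stiffnesses, so that $\pi_i\triangleq(1-a_i^2-1/\rho_i)^{1/2}$ is real and positive. Add a variable $x'$ with cost $\frac12x'^2$ and the hard constraint $x'\ge L$. Replace constraint $i$ by $a_ix+\pi_i(x'-L)-s_i\le b_i$. The dual Hessian now has unit diagonal. For large $L$ the hard constraint is added first. Its multiplier is then $L+\sum_i\pi_i\lambda_i>0$, so it stays, and the scalar run follows unchanged.

### B. Hardness of certification

The numbers in Theorem 1 have exponentially many digits. A third constraint on each level avoids this and lets the run count. Write $w(S)\triangleq\sum_{j\in S}w_j$.

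*Theorem 2:* Let $w_2,\dots,w_\ell$ be positive integers, $\ell\ge2$, and let $w_1=1+w_2+\dots+w_\ell$. One can construct in polynomial time a scalar problem with $m=3\ell+1$ and a number $\theta_0$ with the following property. For every integer $\beta\in[0,w_1]$, the run for $\theta=\theta_0-\beta$ ends with the same working set and makes

$$N=n_\ell+\#\{S\subseteq\{2,\dots,\ell\}:w(S)<\beta\}\tag{10}$$

additions, where $n_\ell\ge3\cdot2^{\ell-1}$ depends only on $\ell$.

*Proof:* By Lemma 5 we may again use the least-index rule. Put $E=2w_1$, $R=8^{\ell+1}E$, $\varphi_0=0$, and for $j=1,\dots,\ell$,

$$\sigma_j=(-1)^{j+1},\quad g_j=(R/8)^j,\quad\varphi_j=g_j-\varphi_{j-1},\quad X_j=\tfrac98R^j.$$

Then $g_j\ge8E$, $g_j\ge8R^{j-1}$ and $\frac78g_j\le\varphi_j\le g_j$. Take $h=8^{-\ell}/2$ and $\theta_0=\sigma_\ell\varphi_\ell$.

Level 0 is the constraint $\mathsf Z:x\ge0$, of stiffness one. Level $j\ge1$ consists of $\mathsf A_j,\mathsf B_j,\mathsf C_j$ in this order, each of stiffness $8^{-j}$. Lower levels come first. The threshold of $\mathsf A_j$ and $\mathsf C_j$ is $-\sigma_jR^j$, and that of $\mathsf B_j$ is $\sigma_jR^j+8^jw_j$. A positive threshold gives a lower bound, and a negative one an upper bound.

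The thresholds on level $j$ have magnitude in $[\frac78R^j,X_j]$. For $|x|<\frac78R^j$,

$$F_{\mathsf A_j}=F_{\mathsf C_j}=-\sigma_jg_j-8^{-j}x,\qquad F_{\mathsf B_j}=\sigma_jg_j+w_j-8^{-j}x.$$

By Lemma 4, an addition removes only constraints of lower levels.

A *$j$-state with offset $e$* is a stage at which $\mathcal W$ contains only levels above $j$ and

$$\Phi_{\mathcal W}(x)=\sigma_j\varphi_j+e-\xi x\quad\text{for }|x|\le X_j.$$

Here $0<\xi\le8^{-j}/2$, and $e=w(S)-\beta$ for some $S\subseteq\{j+1,\dots,\ell\}$. Note that $e\ge-w_1$, and that $|e|$ and $|e+w_j|$ are at most $E$. Stage 0 is an $\ell$-state with offset $-\beta$.

We prove the following by induction on $j$. From a $j$-state, the run adds only constraints of levels at most $j$ until it reaches a stage at which levels $1,\dots,j$ are in $\mathcal W$, $\mathsf Z\notin\mathcal W$ and $0\le x\le X_j$. This takes

$$n_j+\#\{S\subseteq\{2,\dots,j\}:e+w(S)<0\}$$

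additions, where $n_j$ depends only on $j$, $n_1=3$ and $n_j\ge2n_{j-1}$. The bound $x\le X_j$ is automatic, because $\mathsf A_j$ and $\mathsf B_j$ are opposite bounds in $\mathcal W$.

Let $j=1$. The force at zero is $g_1+e>0$, so $x>0$ and $\mathsf A_1$ is added. The new point $e/(\xi+1/8)$ has magnitude at most $R/8$, and $\mathsf Z$ is added exactly when $e<0$. Then $\mathsf B_1$ is added, which makes $x$ positive and removes $\mathsf Z$ if it is present. Finally $\mathsf C_1$ is added. The force at zero is now $e+w_1\ge0$, so $x\ge0$.

Let $j\ge2$. We treat $\sigma_j=1$, and the other case is its mirror image. Let $\mathcal P$ be the set of upper bounds on levels below $j$. In the mirrored case $\mathcal P$ consists of the lower bounds and includes $\mathsf Z$. Two estimates control the run.

(i) Suppose that the level-$j$ constraints present are none, or $\mathsf A_j$ and $\mathsf B_j$. All stiffnesses together with $h$ sum to less than 2. Whichever lower-level constraints are present, the total force at $X_{j-1}$ is therefore at least

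$$\varphi_j-E-4X_{j-1}\ge\big(\tfrac78-\tfrac18-\tfrac9{16}\big)g_j>0.$$

So $x>X_{j-1}$. There, $\mathcal P$ is violated and all other lower-level constraints hold strictly.

(ii) Suppose that the level-$j$ constraints present are $\mathsf A_j$ alone or all three, and that the lower-level ones present belong to $\mathcal P$. Since $\xi+3\cdot8^{-j}\le8^{-(j-1)}/2$, the total force at $-X_{j-1}$ is at most

$$-\varphi_{j-1}+E+\tfrac9{16}g_{j-1}<0.$$

So $x<-X_{j-1}$, and $\mathcal P$ is removed. The result is a $(j-1)$-state, with offset $e$ or $e+w_j$ respectively.

By (i), the run first adds $\mathcal P$ and then $\mathsf A_j$. By (ii), the run from a $(j-1)$-state with offset $e$ follows. At its end $\mathsf B_j$ is violated and is added. By (i), this removes the lower levels except for $\mathcal P$, and $\mathsf Z$ is then added exactly when it belongs to $\mathcal P$. Next $\mathsf C_j$ is added, and by (ii) the run from a $(j-1)$-state with offset $e+w_j$ follows. The number of additions outside the two recursive runs depends only on $j$. This completes the induction.

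For $j=\ell$ we obtain (10), and the final working set contains everything but $\mathsf Z$. All data have polynomial length, also after the scaling in Lemma 5. ∎

*Corollary 1:* For scalar problems with rational data, the following hold.

1) Computing the number of iterations of the NNLS method is #P-hard under Turing reductions, even for a single parameter value.
2) For each $m=3\ell+1\ge7$ there is an instance of length polynomial in $m$, and an interval of $\theta$, on which the solution is one affine function of $\theta$ while the iteration count takes more than $2^{\ell-1}$ values.

*Proof:* Subtracting the count for $\beta=0$ from (10) gives the number of solutions of a knapsack inequality, which is #P-hard to compute [14]. For 2), take $w_j=2^{j-2}$ for $j\ge2$, so that $N=n_\ell+\beta$. The parameters for which a given working set is optimal form an interval, and the solution is affine there. ∎

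### C. Well-conditioned matrix plus low rank

*Theorem 3:* Let $G=G_0+VV^T$, where $V\in\mathbb R^{m\times r}$, $1\le r\le m$, and $G_0\succ0$ has condition number at most $\kappa$. For every $d$, Algorithm 1 terminates in

$$O\big((m+1)^{13(r+1)}\kappa^3\log(2\kappa)\big)$$

iterations, with an absolute constant.

*Proof:* Scaling $G$ does not change the working sets, so we may use the setting of Section III-C. Let $J=\lceil\Gamma\rceil\lceil2\log_2(4P)\rceil$, and call a stage *marked* if its number is a multiple of $JK$. By Lemma 7, marked stages $k<l$ satisfy $\delta_{lN}\le\delta_{kN}/(4P)$. In particular, $\delta_{kl}>\delta_{kN}/2$.

If also $\mathcal B_k=\mathcal B_l$, then Lemma 6 gives an index $j\notin\mathcal W_k$ with

$$\lambda_j^l>\delta_{kN}/(2P)\ge2\delta_{lN}.$$

By (7), $\|\lambda^t-\lambda^l\|\le2\delta_{lN}$ for all $t\ge l$. Hence $j$ belongs to every later working set. Successive marked stages with the same basis therefore produce distinct indices, so at most $m+1$ marked stages share a basis.

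There are at most $(m+1)^r$ bases, and so $N<(m+1)^{r+1}JK$. Inserting $\Gamma\le16(m+1)^{15}\kappa^3K^3$ and $K=(m+1)^{3r-1}$ gives the bound. ∎

*Remark 2:* For (4), Theorem 3 applies with $r=\min\{n,m\}$ and $\kappa=\max_i\rho_i/\min_i\rho_i$. Multiplying constraint $i$ and its slack by $\sqrt{\rho_i}$ makes $\kappa=1$ without changing the optimal $x$. When all constraints are soft, this offline scaling gives $(m+1)^{O(n)}$ iterations for all $H\succ0$, $A$ and $\theta$. More generally, $\kappa$ can be taken as the condition number of $G$ after discarding its $r<m$ largest eigenvalues. The constant 13 has not been optimized, and the bound is too large to replace certification in practice.

The exponent must grow with $r$. The proof of this uses Lemma 1 as a tool, since an aligned term allows a whole run to be repeated exactly.

*Theorem 4:* Let $r\ge2$ be even and let $m$ be a positive multiple of $r$. There are $V\in\mathbb R^{m\times r}$ and $d$ for which Algorithm 1 on $(I+VV^T,d)$ makes at least $2(1+m/r)^{r/2}-2$ additions.

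*Proof:* Call $(V,d)$ *$\mathcal N$-slow* if $d<0$, the system $Vx\le d$ has a solution $x_0$, and there is an $\omega>0$ with the following property. For all small $\eta>0$, the run on $G=\eta I+VV^T$ has at least $\mathcal N$ additions, and the first $\mathcal N$ have violation at least $\omega$. For such a pair and every $y\ge0$,

$$q(y)\ge\tfrac12\|V^Ty\|^2+x_0^TV^Ty\ge-Q,\qquad Q\triangleq\tfrac12\|x_0\|^2.$$

The empty instance is 0-slow. With $s=m/r$, we show that $2s$ new rows and two new columns turn an $\mathcal N$-slow pair into an $((s+1)\mathcal N+2s)$-slow pair. Doing this $r/2$ times and dividing $G$ by $\eta$ proves the theorem.

*Construction.* Let $\varepsilon>0$, and let $\mathbf n_j=((-1)^j,2)^T$ for $j=1,\dots,2s$. Extend old row $i$ to $(v_i,\varepsilon d_i,0)$, keeping its linear term. New row $j$ is $(0,\varepsilon^28^{-j}\mathbf n_j^T)$, with linear term $-5\varepsilon4^{-j}$. The new system has the solution $(x_0,0,-L)$ for large $L$.

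Denote the old and new multipliers by $y$ and $\nu$, and put

$$\tilde\nu_j=\varepsilon^38^{-j}\nu_j,\qquad z=\varepsilon^2(d^Ty)e_1+\sum_j\tilde\nu_j\mathbf n_j.$$

The old and new components of the gradient are

$$Gy+(1+z_1)d\qquad\text{and}\qquad\eta\nu_j+\varepsilon8^{-j}(\mathbf n_j^Tz-5\cdot2^j).\tag{11}$$

At a stage, $y^TGy=-(1+z_1)d^Ty$. So either $y=0$, or $1+z_1>0$ and $q(y')=\frac12d^Ty'$ for $y'=y/(1+z_1)$. In both cases $d^Ty=-\chi(1+z_1)$ for some $\chi\in[0,2Q]$.

*The new indices.* Suppose that the set $\mathcal J$ of new indices in $\mathcal W$ at a stage is $\emptyset$, $\{j\}$ or $\{j,j+1\}$. As $\varepsilon\to0$ and $\eta/\varepsilon^4\to0$, the linear system for $(z,\tilde\nu_{\mathcal J})$ tends, uniformly in $\chi$, to the nonsingular system

$$z=\sum_{i\in\mathcal J}\tilde\nu_i\mathbf n_i,\qquad \mathbf n_i^Tz=5\cdot2^i\quad(i\in\mathcal J).$$

We fix $\varepsilon$ small and then take any sufficiently small $\eta$, so that the finitely many strict inequalities used below carry over from the limit.

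For $\mathcal J=\{j,j+1\}$ the limit has $\tilde\nu_j=-\frac5{16}2^j<0$, so this case does not occur at a stage. For $\mathcal J=\{j\}$ it has $\tilde\nu_j=2^j$ and $z=2^j\mathbf n_j$. For $\mathcal J=\emptyset$, which we label $j=0$, it has $z=0$.

Since $\mathbf n_i^T\mathbf n_j\in\{3,5\}$, the new indices $i<j$ hold strictly in the limit. Those with $i>j$ have violation between $\frac52\varepsilon4^{-i}$ and $5\varepsilon4^{-i}$ there. For $j<2s$, the most violated new index is therefore $j+1$, and its violation lies between $2\varepsilon4^{-2s}$ and $2\varepsilon$. Adding it gives $\mathcal J=\{j+1\}$.

Adding an old index does not remove $j$. Indeed, at a stage with $\mathcal J=\{j\}$ the objective equals half its linear part, which is at most $-\frac52 2^j\tilde\nu_j/\varepsilon^2<-Q$. With $\nu=0$ the objective is at least $-Q$. The run thus passes through rounds $j=0,1,\dots,2s$.

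*The old indices.* In an odd round $1+z_1<0$, so $y=0$. By (11), no old index is in $\mathcal W$ or violated. Every even round therefore starts without old indices, and it has $1+z_1\ge\frac12$ at all its stages.

During an even round $j>0$, the gradient with respect to $\nu_j$ stays zero, so $\nu_j$ can be eliminated. In every even round, the old indices then follow Algorithm 1 for a pair $(G+\zeta dd^T,\gamma d)$ with $\zeta\ge0$ and $\gamma>0$. By Lemma 1 they repeat the run on $(G,d)$ until a new index is selected. By (11), their violations are those of that run multiplied by $1+z_1$.

For $\varepsilon<\omega/4$, the first $\mathcal N$ old additions in each of the $s+1$ even rounds take priority over the new indices. Together with the $2s$ new indices, this gives $(s+1)\mathcal N+2s$ additions. Every addition up to the last of these has violation at least $2\varepsilon4^{-2s}$, which does not depend on $\eta$. ∎

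## V. Numerical Example

The scalar problem with $h=1$, $\theta=0$ and

$$a=(24,-12,3,-1),\quad b=-(24,12,21,13),\quad\rho=\big(\tfrac1{192},\tfrac1{144},\tfrac19,1\big)$$

has the soft constraints $x\le-1$, $x\ge1$, $x\le-7$ and $x\ge13$, with stiffnesses $3,1,1,1$. Table I lists its stages, computed exactly from Lemma 4. The run attains $\bar N(4)=6$ additions and takes nine iterations.

| $k$ | $\mathcal W_k$ | $x^k$ | Positive violations (index: value) | Added |
|---|---|---|---|---|
| 0 | $\emptyset$ | $0$ | 1: 24, 2: 12, 3: 21, 4: 13 | 1 |
| 1 | $\{1\}$ | $-3/4$ | 2: 21, 3: 75/4, 4: 55/4 | 2 |
| 2 | $\{1,2\}$ | $-2/5$ | 3: 99/5, 4: 67/5 | 3 |
| 3 | $\{2,3\}$ | $-2$ | 4: 15 | 4 |
| 4 | $\{3,4\}$ | $2$ | 1: 72 | 1 |
| 5 | $\{1,3,4\}$ | $1/2$ | 2: 6 | 2 |
| 6 | $\{1,2,3,4\}$ | $4/7$ | none | none |

TABLE I: A worst-case run for $m=4$

After the scaling in Remark 2, the same problem is solved by adding $4,3,1,2$ with no removals.

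## VI. Conclusion

The equivalence that makes the NNLS method certifiable depends on the alignment of its rank-one term. Added to a positive diagonal matrix, a misaligned term raises the worst case from $m$ to $\Theta(2^{m/2})$ additions and makes exact certification #P-hard. Added to a multiple of the identity, a positive semidefinite term of fixed rank $r$ gives a polynomial worst case whose degree is $\Theta(r)$. Open questions include the exact degree, and whether a polynomial bound holds for fixed $n$ when equally weighted soft constraints are mixed with hard ones.
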